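# Ideal influence tests on generated data: instantaneous causes, and the price of Bayes' rule

Claude

*Autonomous unpublished manuscript*

### Abstract

Markov equivalent causal graphs fit the same distributions. For time series with partial computable structural equations, the ratio of universal semimeasures was known to separate the two directions of an instantaneous influence, but only on special sequences that no probabilistic machine produces. It is shown that this test also succeeds on data that the equations themselves generate. For every acyclic graph $G$ there is a model that, with probability arbitrarily close to one, generates data on which exactly the graphs not containing $G$ are rejected. Hidden common causes can be detected in the same way. So can the direction of any memoryless channel that is neither useless nor lossless.

The optimal rate is determined. Against a graph that classical statistics cannot reject, the evidence in $n$ observations is almost surely at most $d\,\beta(n)+O(\log\beta(n))$, and this bound is attained. Here $\beta$ is the inverse Busy Beaver function, and $d$ is the number of mechanisms that must be recomputed by Bayes' rule.

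## Introduction

Suppose that the present values of two time series $X,Y$ are dependent given the past. Then $X$ may act on $Y$, or $Y$ on $X$, or both may follow a hidden source. If arbitrary conditional distributions are allowed, observation cannot decide, because Bayes' rule turns each explanation into the others.

Bauwens [3] proposed to take partial computable structural equations and to compare the universal semimeasures of the resulting hypotheses. Bayes' rule involves a division, which does not preserve enumerability, and he showed that the log-likelihoods can differ by a term linear in the length of the data [3, 4]. His examples are individual sequences, built by diagonalization, that carry Halting information. They leave open whether the test has any power. Is there a system of equations in which $X$ causes $Y$, and whose own output makes the test reject the opposite direction? If so, how many observations are needed? Both questions are answered here, for any number of series.

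**Overview of results.** Section 1 defines the evidence $E_H$ against a graph $H$ of instantaneous influences. On data generated according to $H$, it stays bounded. The section also defines a number $d(G,H)$, which is zero exactly when $G\subseteq H$. For Markov equivalent graphs it counts the endpoints of the reversed edges.

Section 2 treats graphs $H$ that fit every distribution that $G$ fits. On data generated according to $G$, almost surely
$$E_H(z^n)\leqslant d(G,H)\,\beta(n)+O(\log\beta(n)).$$

Section 3 contains the main result, Theorem 3.1: one model for $G$ attains this bound against all $H$ at once. For this model the test recovers the whole graph, including the direction of every edge. Outside a set of times of density zero, the model can follow any prescribed positive rational Bayesian network on $G$.

Section 4 lets $Y$ be obtained from $X$ through a fixed noisy channel, and determines the channels whose direction can be identified. Section 5 compares the results with earlier work.

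**Definitions and notation.** Let $V$ be a finite set of at least two series. Each has a finite alphabet containing $0$ and $1$, and $\Sigma$ is the product of these alphabets. For a letter $a\in\Sigma$ and $J\subseteq V$, let $a_J$ be the restriction of $a$ to $J$. Strings over $\Sigma$ are called *histories*. The empty history is $\lambda$, the length of $z$ is $l(z)$, and $z^n=z_1\dots z_n$. A *graph* is a directed acyclic graph on $V$, and $G(v)$ is the set of parents of $v$ in $G$. Logarithms are binary. *Enumerable* means lower semicomputable, and $\leqslant^*$ denotes inequality within a constant factor.

A *semimeasure* is a non-negative function with $P(\lambda)\leqslant1$ and $\sum_aP(za)\leqslant P(z)$. It describes a random *run* that extends $z$ with probability $P(z)$. A run that is not infinite is said to *stall*. Let $\bar P(z)$ be the probability that the run is infinite and extends $z$. *Almost surely* means on almost every infinite run. In such statements $n$ is large, and constants may depend on the run.

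For semimeasures $P,Q$, the ratio $Q(z^n)/P(z^n)$, set to zero after a stall, is a supermartingale under $P$. *Ville's inequality* states that a non-negative supermartingale later exceeds $c$ times its present value with probability at most $1/c$.

Let $K$ be prefix-free complexity and $M$ a universal enumerable semimeasure [10]. Put
$$\beta(n)=\min\{K(N):N\geqslant n\},\qquad BB(k)=\max\{N:K(N)\leqslant k\}.$$
Thus $\beta(n)\leqslant k$ iff $n\leqslant BB(k)$. The function $\beta$ tends to infinity, more slowly than every unbounded non-decreasing computable function.

As in [4, 6], semimeasures are not conditioned on the length of the data. This differs from the convention in [3], and Proposition 2.3 shows that the difference matters.

# 1 Causal hypotheses and their evidence

This section extends the hypotheses of [3] from two series to arbitrary graphs. Every series may depend on the past of all series, and the graph specifies the dependence on present values.

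## 1.1 Mechanisms and models

**Definition 1.1.** Let $v\in V$ and $J\subseteq V\setminus\{v\}$. A causal semimeasure, or *mechanism*, for $v$ given $J$ is a function $Q$ from histories to $[0,1]$ such that for every $z$:

- $Q(za)$ depends on $a$ only through $a_J$ and $a_v$;
- for each value of $a_J$, the sum of $Q(za)$ over the values of $a_v$ is at most $Q(z)$.

A *$G$-model* is a product $\prod_vP_v$, where $P_v$ is an enumerable mechanism for $v$ given $G(v)$. The hypothesis of hidden common causes is written $*$, and a *$*$-model* is any enumerable semimeasure.

A product of mechanisms along a graph is a semimeasure, as is seen by summing in reverse topological order.

Consider structural equations
$$(z_n)_v=f_v\big(z^{n-1},(z_n)_{G(v)},\rho_v\big),$$
where the $f_v$ are partial computable and the $\rho_v$ are independent infinite sequences of fair bits. They generate the $G$-model in which $P_v(z)$ is the probability that the equation for $v$ holds for all $n\leqslant l(z)$. The models of Sections 3 and 4 are given by such equations, with shared bits in the case of $*$.

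Every enumerable mechanism is the limit of a computable non-decreasing sequence of rational mechanisms. There is a positive universal enumerable mechanism $m_{v|J}$. For every uniformly enumerable family $Q^i$ of mechanisms for $v$ given $J$, it satisfies
$$m_{v|J}\geqslant^*2^{-K(i)}Q^i. \tag{1}$$
See [6] and the appendix. Hence
$$M_G=\prod_vm_{v|G(v)}$$
dominates all $G$-models.

## 1.2 Evidence

The *evidence against $H$* is
$$E_H(z)=\log\frac{M(z)}{M_H(z)}.$$
It is bounded from below, since $M_H$ is an enumerable semimeasure.

**Lemma 1.2.** *Let $P$ be an enumerable semimeasure.*

(i) *Almost surely, $M(z^n)$, $P(z^n)$ and $\bar P(z^n)$ agree within a constant factor.*

(ii) *If $P$ is an $H$-model, then $E_H$ ever exceeds $e$ with probability $O(2^{-e})$, where the constant depends on $P$.*

*Proof.* For (i), use $\bar P\leqslant P\leqslant^*M$ and Ville's inequality for $M/\bar P$ under $\bar P$. For (ii), use $M/M_H\leqslant^*M/P$ and Ville's inequality under $P$. $\square$

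On data generated by a $G$-model, the ratio test $\log(M_G/M_H)$ of [3] therefore equals $E_H+O(1)$ almost surely.

## 1.3 Inverted vertices

A distribution $p$ on $\Sigma$ *factorizes* along $G$ if it is a product of conditional distributions of $a_v$ given $a_{G(v)}$. By convention, every distribution factorizes along $*$. Write $G\preceq H$ if every distribution that factorizes along $G$ also factorizes along $H$. In this case classical statistics cannot reject $H$ when $G$ is true. Markov equivalence means $G\preceq H\preceq G$.

**Definition 1.3.** A vertex $v$ is *inverted* in $H$ relative to $G$ if

- some $G$-parent of $v$ is not an $H$-parent of $v$, or
- some $H$-parent of $v$ is a $G$-descendant of $v$.

Relative to $*$, every vertex is inverted. The set of inverted vertices is $D(G,H)$, and its size is $d(G,H)$.

Since $H$ is acyclic, $d(G,H)=0$ iff $G\subseteq H$. Markov equivalent graphs have the same edges up to orientation [15]. For them, $D(G,H)$ consists of the endpoints of the reversed edges.

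# 2 An upper bound on the evidence

This section shows that Bayes' rule can be applied to an enumerable model at a cost of about $\beta(n)$ bits per inverted vertex. Each inverted vertex guesses a bound on the length of the data, and waits until most of the model has been enumerated up to that length.

**Theorem 2.1.** *Let $G$ be a graph or $*$, and let $G\preceq H$. For every $G$-model, almost surely*
$$E_H(z^n)\leqslant d(G,H)\,\beta(n)+O(\log\beta(n)).$$

## 2.1 Bayes' rule on a finite horizon

**Lemma 2.2.** *Let $G\preceq H$, let $P$ be a $G$-model, and let $d=d(G,H)$. There is $c>0$ such that for all $N,j\geqslant1$, all infinite runs outside a set of probability $2/j$ satisfy*
$$M_H(z^n)\geqslant c\,2^{-dK(N)}j^{-3d}\,\bar P(z^n)\qquad\text{for all }n\leqslant N.$$

*Proof.* First let $G$ be a graph, and write $D=D(G,H)$. Let $P_{v,t}$ be rational mechanisms increasing to $P_v$, and let $P_t=\prod_vP_{v,t}$. Let $q$ be the largest multiple of $1/j$ strictly below $\sum_{w\in\Sigma^N}P(w)$. From $(N,j,q)$ one computes the first $t$ with $\sum_{w\in\Sigma^N}P_t(w)>q$.

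For $l(z)\leqslant N$,
$$\bar P(z)-P_t(z)\leqslant\sum\{P(w)-P_t(w):w\in\Sigma^N\text{ extends }z\}.$$
Sum this over the minimal $z$ with $l(z)\leqslant N$ and $P_t(z)<\bar P(z)/2$. It follows that their total $\bar P$-probability is at most $2/j$. Since $K(N,j,q)\leqslant K(N)+3\log j+O(1)$, it remains to show
$$M_H\geqslant^*2^{-dK(N,j,q)}P_t. \tag{2}$$

Enlarge $P_{v,t}/2$ to a positive rational mechanism $R_v$ that has $R_v(\lambda)=1$ and has equality in Definition 1.1. This is done by induction on the length, spreading the surplus equally over the values of $a_v$. For each $z$, the distribution
$$p_z(a)=\prod_v\frac{R_v(za)}{R_v(z)}$$
factorizes along $G$, and hence along $H$. Define a mechanism for $v$ given $H(v)$ by
$$Q_v(\lambda)=1,\qquad Q_v(za)=Q_v(z)\,p_z(a_v\mid a_{H(v)}).$$
Then $\prod_vQ_v=\prod_vR_v$.

If $v\notin D$, then $H(v)$ contains $G(v)$ and contains no $G$-descendant of $v$. Under $p_z$, a vertex is independent of its non-descendants given its parents [12]. Hence $Q_v=R_v$ for these $v$, and
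$$\prod_{v\in D}Q_v=\prod_{v\in D}R_v\geqslant2^{-d}\prod_{v\in D}P_{v,t}.$$
The $Q_v$ are uniformly enumerable in $(N,j,q)$, if they are set to zero when no $t$ is found. For $v\in D$, apply (1) to $Q_v$. For $v\notin D$, the factor $P_v$ is itself a mechanism given $H(v)$, so $m_{v|H(v)}\geqslant^*P_v\geqslant P_{v,t}$. Multiplying these inequalities gives (2).

For $G=*$, let $P_t$ be rational semimeasures increasing to $P$. Enlarge $P_t/2$ to a positive measure $R$, put $p_z(a)=R(za)/R(z)$, and apply (1) at every vertex. $\square$

*Proof of Theorem 2.1.* Apply the lemma with $N=BB(k)$ and $j=k^2$. By Borel–Cantelli, its conclusion holds almost surely for all large $k$. Take $k=\beta(n)$ and use Lemma 1.2(i). $\square$

## 2.2 Two conditions for unbounded evidence

**Proposition 2.3.** *Let $G\preceq H$, and let $P$ be a $G$-model.*

(i) *If $P$ stalls with probability zero, then $P$ is an $H$-model.*

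(ii) *Suppose that all universal semimeasures and mechanisms receive the length $n$ as a condition. Then for all $n,j$, the infinite runs whose evidence at time $n$ exceeds $(3d(G,H)+1)\log j+O(1)$ have probability at most $3/j$.*

*Proof.* (i) Here $P$ is a computable measure. If $P(z)>0$, the distribution $P(za)/P(z)$ factorizes along $G$: completing its factors to conditional distributions cannot change a product that already sums to one. So it factorizes along $H$. Define $Q_v$ as above, with undefined conditional probabilities set to zero. These mechanisms are enumerable, and their product is $P$.

(ii) Take $N=n$ in Lemma 2.2, where the term $K(N)$ now disappears. By Markov's inequality, $M(z^n\mid n)>j\bar P(z^n)$ has $\bar P$-probability at most $1/j$. $\square$

So a model whose evidence against such an $H$ tends to infinity must risk stalling, and the test must not be given the length for free.

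# 3 Models that reveal their graph

This section proves that an arbitrarily small risk of stalling suffices to attain the upper bound.

**Theorem 3.1.** *Let $G$ be a graph or $*$, and let $0<\varepsilon<1$. Let $p$ be a positive rational distribution on $\Sigma$ that factorizes along $G$. There is a $G$-model such that:*

(i) *it stalls with probability at most $\varepsilon$;*

(ii) *outside a decidable set of times of density zero, it draws each letter from $p$, independently of the past;*

(iii) *almost surely, for every graph $H$,*
$$E_H(z^n)\geqslant d(G,H)\,\beta(n)-O(\log\beta(n)).$$

Together with Lemma 1.2 and Theorem 2.1, this gives the following.

**Corollary 3.2.** *For this model, almost surely:*

(i) *$E_H$ is bounded if $G$ is a graph contained in $H$, and tends to infinity otherwise.*

(ii) *If $G\preceq H$ and $d=d(G,H)>0$, then*
$$E_H(z^n)=d\,\beta(n)+O(\log\beta(n)).$$
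*The number of observations needed for $e$ bits of evidence is $BB(e/d\pm O(\log e))$.*

For two series, the optimal evidence for $X\to Y$ against $Y\to X$ is thus $2\beta(n)$ to first order. The same holds for a hidden source against either direction.

The last statement has a consequence that does not mention tests. One probabilistic machine can hit, with probability $1-\varepsilon$, a set of infinite binary sequences that no two machines with private coins, writing bits in turn, hit with positive probability. This is so although each of the two sees everything that has been written.

The idea is easiest to see for $X\to Y$. The series $X$ writes a random address, and then a flag that $Y$ copies. The flag is normally $0$. Under the opposite hypothesis, $Y$ must announce the flag without seeing it. With small probability, $X$ waits until the universal mechanism for this announcement has committed weight to the flag $0$ at some address. Then $X$ writes that address with the flag $1$, and the committed weight is lost. The wait is endless only if the mechanism commits at no address, and then its likelihood is already small.

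## 3.1 Waiting generators

The following scheme is a form of the delay method of V'yugin [16, 8] and of the fireworks argument [13]. Lemma 3.4(ii) adds the estimate needed for the rate.

**Definition 3.3.** A *waiting generator* is a probabilistic machine with the following structure.

- There is a computable sequence of disjoint time intervals, called *blocks*. Each block is computably assigned a *task* $\tau$. Every task has infinitely many blocks, and a computable rational $\delta_\tau\in(0,1)$.
- To each history $r$ at which a block begins, a computation is effectively attached, called its *search*.
- The block is *active* if the searches of all earlier active blocks with the same task halt within $l(r)$ steps. This is decidable from $r$.
- In an active block, with probability $\delta_\tau$ the machine waits for the result of the search before it writes. Nothing else causes a stall with positive probability.

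An active block is *closed* if its search halts, and *open* otherwise.

**Lemma 3.4.** *Fix a waiting generator.*

(i) *It stalls with probability at most $\sum_\tau\delta_\tau$.*

(ii) *For every task $\tau$ and all integers $T,j\geqslant1$, there is an end $N$ of a block with*
$$K(N)\leqslant K(\tau,T,j)+\log(Tj)+O(1)$$
*for which the following holds outside a set of probability $1/j$. If the run is infinite and has fewer than $T$ closed blocks with task $\tau$, then it has an open block with task $\tau$ that ends by time $N$.*

*Proof.* (i) After an open block, no block with the same task is active. So the histories at which open blocks with task $\tau$ begin are pairwise incomparable, and their total probability is at most one.

(ii) Let $\nu$ be the number of closed blocks with task $\tau$ that the run begins, truncated at $T$. Define $\nu_t$ likewise, counting only blocks that begin at a length at most $t$ and whose searches halt within $t$ steps. Then $\mathbf E\nu_t$ is the sum of the probabilities of a computable finite list of histories. Hence it is uniformly enumerable, and it increases to $\mathbf E\nu\leqslant T$.

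Let $q$ be the largest multiple of $1/j$ strictly below $\mathbf E\nu$. From $(\tau,T,j,q)$ find $t$ with $\mathbf E\nu_t>q$. Let $N$ be the end of the first block with task $\tau$ that begins at a length above $t$. There are at most $Tj+1$ possible values of $q$, which gives the bound on $K(N)$.

The event $\nu\neq\nu_t$ has probability at most $1/j$. Consider an infinite run with $\nu=\nu_t<T$. All its closed blocks with task $\tau$ begin by length $t$, and their searches halt within $t$ steps. So the block ending at $N$ is not closed. If no earlier block with task $\tau$ is open, this block is active, and therefore open. $\square$

**Lemma 3.5.** *Let $P$ be an enumerable semimeasure and let $c,d>0$. Let $N_k$ be integers with $K(N_k)\leqslant ck+O(\log k)$, and let $\theta_k=k^{O(1)}2^{-dk}$. Suppose that almost surely, for all large $k$, some $n\leqslant N_k$ has $M_H(z^n)/P(z^n)\leqslant\theta_k$. Then almost surely*
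$$E_H(z^n)\geqslant(d/c)\,\beta(n)-O(\log\beta(n)).$$

*Proof.* Once the ratio is at most $\theta_k$, it later exceeds $k^2\theta_k$ with probability at most $k^{-2}$. So almost surely, for all large $k$, it is at most $k^2\theta_k$ from time $N_k$ on. Given $n$, take $k=\beta(n)/c-O(\log\beta(n))$ such that $K(N_k)<\beta(n)$. Then $N_k<n$ by the definition of $\beta$. Now apply Lemma 1.2(i). $\square$

## 3.2 The construction

If $G$ is the graph without edges, independent draws from $p$ prove Theorem 3.1. Assume that this is not the case.

Fix a topological order for every graph $H$. For every $H$ and every $v\in D(G,H)$, choose a *leader* and sets $A,F\subseteq V$ as follows.

1. If a $G$-parent $u$ of $v$ is not in $H(v)$, the leader is $u$, with $A=\{u\}$ and $F=\{u,v\}$.
2. Otherwise, if $G$ is a graph, it has a directed path from $v$ to an element of $H(v)$. The leader is $v$, the set $A$ consists of the vertices of this path, and $F=\{v\}$.
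3. If $G=*$, take $A=\{u\}$ for some $u\neq v$, and $F=\{v\}$. A single machine writes all series.

In all cases:

(a) $v$ is not the first element of $A$ in the order of $H$;

(b) $v\in F$ and $F\cap H(v)=\emptyset$.

The tasks are the triples $(H,v,k)$ with $v\in D(G,H)$ and $k\geqslant1$. Such a task waits with probability $\delta_k=\delta_1k^{-2}$. The rational $\delta_1$ is chosen so that the sum over all tasks is at most $\varepsilon$.

Block $i\geqslant1$ occupies the times $i^3+1,\dots,i^3+i+1$. At all other times the letter is drawn from $p$ and is called *free*. A *cut* is a history that does not end in an unfinished block.

Let block $i$ begin at $r$ and have task $(H,v,k)$, with sets $A,F$. For an *address* $s\in\{0,1\}^i$ and a *flag* $b\in\{0,1\}$, let $r[s,b]$ be the following extension of $r$. In the first $i$ steps, every series in $A$ shows $s$. In the last step, every series in $F$ shows $b$. All other entries are $0$. The generator writes the block as follows.

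- If the block is not active, it writes $r[0^i,0]$.
- If the block is active, then with probability $1-\delta_k$ it writes $r[s,0]$ for a uniformly random $s$. With probability $\delta_k$ it waits for the result $s^*$ of the search, and writes $r[s^*,1]$.

Give these three kinds of outcome the *weights* $1$, $(1-\delta_k)2^{-i}$ and $\delta_k$. Give a free letter $a$ the weight $p(a)$. Let $P$ be the semimeasure of the generator. For a cut $r$ of positive probability, $P(r)$ is the product of the weights in $r$.

For any graph $H'$ and vertex $w$, define the *share* $S_{H',w}(r)$ as the product of

- the weights of all blocks in $r$, whatever their task, whose set $A$ has $w$ as its first element in the order of $H'$;
- the numbers $p(a_w\mid a_{H'(w)})$ for all free letters $a$ in $r$.

The search at $r$, for the task $(H,v,k)$, enumerates $m_{v|H(v)}$ until it finds an address $s^*$ with
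$$m_{v|H(v)}\big(r[s^*,0]\big)>2^{-k}S_{H,v}(r). \tag{3}$$

This definition is not circular. A share is computed from the free letters, the flags and the activity of the blocks in $r$, and activity involves only bounded runs of searches at shorter histories. Histories of probability zero play no role below.

If $G$ is a graph, then $A$ and $F$ are directed paths in $G$ that start at the leader. The leader tosses the coins and waits. Every other series copies its predecessor on the path, or writes $0$. At free times each $w$ samples from $p(\,\cdot\mid a_{G(w)})$. So $P$ is a $G$-model. Claim (ii) of Theorem 3.1 holds by construction, and (i) follows from Lemma 3.4(i).

## 3.3 The loss of the inverted vertices

Fix $H$. Write $m_w=m_{w|H(w)}$ and $S_w=S_{H,w}$. On cuts of positive probability, define the *capital* $C_w=m_w/S_w$. Let $p_H(a)=\prod_wp(a_w\mid a_{H(w)})$, and let $L(r)$ be the product of $p_H(a)/p(a)$ over the free letters in $r$. Each block contributes to exactly one share, so $\prod_wS_w=PL$ and
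$$\frac{M_H}{P}=L\prod_wC_w. \tag{4}$$
Since $p_H$ is a probability distribution, $L$ is a non-negative supermartingale. Hence $L$ is almost surely bounded.

The outcome $r[s^*,0]$ of a closed block is called a *collision*.

**Lemma 3.6.** *Let $r$ be a cut of positive probability. Let $r'$ range over the next cuts of positive probability, with collisions excluded. For every $w$,*
$$\sum_{r'}P(r')C_w(r')\leqslant P(r)C_w(r).$$
*If a closed block with task $(H,w,k)$ begins at $r$, the right side can be lowered by $\delta_k2^{-k}P(r)$.*

*Proof.* If the next letter is free, the claim follows from
$$\sum_ap(a)\frac{m_w(ra)}{p(a_w\mid a_{H(w)})}=\sum_{a_{H(w)}}p(a_{H(w)})\sum_{a_w}m_w(ra)\leqslant m_w(r).$$

Suppose that a block begins at $r$, and that $w$ is the first element of its set $A$ in the order of $H$. Then $P(r')/S_w(r')=P(r)/S_w(r)$, so it suffices to show $\sum_{r'}m_w(r')\leqslant m_w(r)$. No $H$-parent of $w$ lies in $A$, so all these parents show $0$ while $w$ shows the address. By induction on the length of the address, the values of $m_w$ after the different addresses sum to at most $m_w(r)$. The $r'$ have different addresses, because collisions are excluded. Appending the flag does not increase $m_w$.

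In all other blocks $S_w(r')=S_w(r)$, and so $C_w(r')\leqslant C_w(r)$ for every $r'$. By (a), this covers a closed block with task $(H,w,k)$. By (b), the last letters of $r[s^*,0]$ and $r[s^*,1]$ then agree on $H(w)$ and differ at $w$. Hence
$$m_w(r[s^*,0])+m_w(r[s^*,1])\leqslant m_w(r),$$
and (3) gives $C_w(r[s^*,1])\leqslant C_w(r)-2^{-k}$. This outcome has probability $\delta_kP(r)$. $\square$

*Proof of Theorem 3.1(iii).* It can be assumed that $d=d(G,H)>0$. Block $i$ has a collision with probability at most $2^{-i}$, so almost surely there are finitely many collisions. Fix a cut $r_0$ of positive probability. Call a cut or run *clean* if it extends $r_0$ without further collisions. There are countably many choices of $r_0$, so it suffices to check the hypothesis of Lemma 3.5 on almost all clean infinite runs, with $N_k$ and $\theta_k$ independent of $r_0$.

Start $C_w$ at $r_0$, and set it to zero after a collision or a stall. By Lemma 3.6 this is a non-negative supermartingale along the cuts. So every $C_w$ is bounded on almost every clean run.

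Let $v\in D(G,H)$. Summing Lemma 3.6 over all clean cuts gives
$$\sum\{P(r):r\text{ is clean and begins a closed block with task }(H,v,k)\}\leqslant\frac{2^k}{\delta_k}\,P(r_0)C_v(r_0).$$
Put $T_k=\lceil k^22^k/\delta_k\rceil$. For large $k$, all blocks with this task lie beyond $r_0$. By Markov's inequality, the clean runs in which at least $T_k$ of them are closed have probability $O(k^{-2})$.

Apply Lemma 3.4(ii) with $T=T_k$ and $j=k^2$. Let $N_k$ be the largest of the resulting numbers for $v\in D(G,H)$. Then
$$K(N_k)\leqslant k+O(\log k).$$
By Borel–Cantelli, almost every clean infinite run has, for all large $k$ and every $v\in D(G,H)$, an open block with task $(H,v,k)$ that ends by time $N_k$.

Since the run is infinite, the outcome of this block is some $r[s,0]$. Since the block is open, (3) fails for every address. By (a) the share of $v$ does not change in the block, so $C_v(r[s,0])\leqslant2^{-k}$.

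After the first clean cut with $C_v\leqslant2^{-k}$, the capital exceeds $k^22^{-k}$ at a later clean cut with probability at most $k^{-2}$. By Borel–Cantelli again, $C_v(z^{N_k})\leqslant k^22^{-k}$ for all large $k$ and all $v\in D(G,H)$. The other factors in (4) are bounded. Therefore, for all large $k$,
$$\frac{M_H(z^{N_k})}{P(z^{N_k})}\leqslant k^{2d+1}2^{-dk}.$$
Lemma 3.5 with $c=1$ finishes the proof. $\square$

# 4 The direction of a noisy channel

In Section 3 the effects cooperate with their causes by copying at the right times. In this section the mechanism of the effect is a fixed memoryless channel, and the cause never sees the effect.

Let $V=\{X,Y\}$. A *channel* $W$ assigns a rational distribution $W_a$ of the output $Y$ to each input letter $a$. It is *useless* if all $W_a$ are equal, and *lossless* if they have pairwise disjoint supports. A *source* is an enumerable semimeasure $P_X$ on input strings. It defines the model
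$$P(x,y)=P_X(x)W(y\mid x),\qquad W(y\mid x)=\prod_hW_{x_h}(y_h).$$

**Theorem 4.1.** *If $W$ is useless or lossless, then $E_{Y\to X}$ is almost surely bounded for every source. For every other channel there is $c>0$ with the following property. For every $\varepsilon>0$, some source stalls with probability at most $\varepsilon$ and almost surely satisfies*
$$c\,\beta(n)\leqslant E_{Y\to X}(z^n)\leqslant2\beta(n)+O(\log\beta(n)).$$

For example, the second part applies when $y_n$ is the bit $x_n$, flipped with probability $1/10$.

The first part is direct. If $W$ is useless, neither factor of $P$ needs an instantaneous parent. If $W$ is lossless, let $x(y)$ be the letterwise decoding of $y$. Then $P$ is the product of the mechanism $P_X(x(y))W(y\mid x(y))$ for $Y$ and the indicator of $x=x(y)$ for $X$. In both cases $P$ is a model for $Y\to X$.

The upper bound is Theorem 2.1. It remains to prove the lower bound, for $W$ neither useless nor lossless.

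## 4.1 Two inputs with different Bayes factors

Let an input string with law $\mu$ be sent through $W$. Bayes' rule writes $\mu(x)W(y\mid x)=B^\mu_Y(x,y)B^\mu_X(x,y)$, where
$$B^\mu_Y(x,y)=\prod_h\Pr(y_h\mid x^{h-1}),\qquad B^\mu_X(x,y)=\prod_h\Pr(x_h\mid x^{h-1},y_h).$$
With undefined factors set to zero, these are mechanisms for the graph $Y\to X$.

**Lemma 4.2.** *There are input letters $a\neq b$, a rational $\gamma>0$, and rational distributions $\pi_0,\pi_1$ on inputs of length $m$, computable from $m$, such that $\pi_0(a^m)=\pi_1(a^m)=2^{-m}$ and the following holds for large $m$. An output $y$ drawn from $W(\,\cdot\mid a^m)$ satisfies*
$$\left|\log\frac{B_Y^{\pi_0}(a^m,y)}{B_Y^{\pi_1}(a^m,y)}\right|\geqslant\gamma m \tag{5}$$
*except with probability $2^{-\gamma m}$. Here $a^m$ is the letter $a$ repeated $m$ times.*

*Proof.* If some $W_a\neq W_b$ have overlapping supports, take these letters and put $a'=b$. Otherwise, by the assumption on $W$, there are $a'\neq a$ with $W_{a'}=W_a$, and $b$ with $W_b$ disjoint from $W_a$.

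Let $\pi_0$ give probability $2^{-m}$ to $a^m$ and the rest to $a'a^{m-1}$. Let $\pi_1$ be uniform on $\{a,b\}^m$. Then
$$\frac{B_Y^{\pi_0}(a^m,y)}{W(y\mid a^m)}=2^{-m}+(1-2^{-m})\frac{W_{a'}(y_1)}{W_a(y_1)},\qquad\frac{B_Y^{\pi_1}(a^m,y)}{W(y\mid a^m)}=\prod_h\frac{W_a(y_h)+W_b(y_h)}{2W_a(y_h)}.$$

In the second case these ratios are $1$ and $2^{-m}$. In the first case, the logarithm of the first ratio is $O(1)$ or $-m$. The logarithm of the second is a sum of $m$ independent bounded terms, each with mean $-\kappa$, where $\kappa$ is the Kullback–Leibler divergence of $W_a$ from $(W_a+W_b)/2$. Here $\kappa>0$ because the distributions differ, and $\kappa<1$ because they overlap. Hoeffding's inequality gives the claim. $\square$

## 4.2 The source

The source is a waiting generator whose blocks cover all times. Its tasks are the integers $k\geqslant k_0$. For task $k$ put
$$m=\lceil12k/\gamma\rceil,\qquad\ell=m+k,\qquad\frac{\delta_k}{1-\delta_k}=(2^m-1)2^{-\ell}.$$
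Then $\delta_k<2^{-k}$. Choose $k_0\geqslant4$ so large that $\sum\delta_k\leqslant\varepsilon$ and Lemma 4.2 applies.

A block with task $k$ has length $\ell+m$. If it is not active, it is filled with $a$. If it is active, then with probability $1-\delta_k$ the source writes a uniform address $s\in\{a,b\}^\ell$ followed by $a^m$. With probability $\delta_k$ it waits for a result $(s,i)$ of the search, where $i\in\{0,1\}$. It then writes $s$, followed by a sample of $\pi_i$ conditioned to differ from $a^m$.

Let $\mu(s,i)$ be the law of the block if the search returns $(s,i)$. The law of its address does not depend on $i$. By the choice of $\delta_k$, the rest of the block given the address $s$ has law $\pi_i$.

Write $Q_Y=m_{Y|\emptyset}$, $Q_X=m_{X|\{Y\}}$ and $Q=Q_YQ_X=M_{Y\to X}$. Let $Q_t=Q_{Y,t}Q_{X,t}$ be the product of their approximations.

The search at an input history $x$ first computes $P_X(x)$. For this it reruns the searches of the earlier blocks in which the source visibly waited. These searches halt whenever $P_X(x)>0$. For an address $s$, put $x'=xsa^m$. Whatever the search does,
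$$P_X(x')=(1-\delta_k)2^{-\ell}P_X(x).$$
For an output $y'$ with $W(y'\mid x')>0$, let $r'=(x',y')$, and let $r$ be its prefix of length $l(x)$. Call $y'$ *confirmed at stage $t$* if its last $m$ letters satisfy (5) and
$$Q_t(r)>2^{-k}P(r),\qquad Q_t(r')>2^{-k}P(r').$$
The search looks for $s,t$ such that the confirmed outputs have probability above $2^{-k}$ under $W(\,\cdot\mid x')$.

Suppose that it finds them. For confirmed $y'$, the Bayes factors $B_Y^{\mu(s,0)}$ and $B_Y^{\mu(s,1)}$ of the last block of $r'$ differ by a factor at least $2^{12k}$, by (5). So at least one $i$ satisfies
$$\left|\log\frac{Q_{Y,t}(r')}{Q_{Y,t}(r)\,B_Y^{\mu(s,i)}}\right|\geqslant6k. \tag{6}$$
The search returns $(s,i)$, with $i$ chosen so that the confirmed outputs satisfying (6) have probability above $2^{-k-1}$.

## 4.3 The loss of the reversed model

Let $\Phi=\sqrt{PQ}$. For a cut $r$, put $\Delta(r)=\Phi(r)-\sum_{r'}\Phi(r')$, where $r'$ ranges over the next cuts. By Cauchy–Schwarz $\Delta\geqslant0$, and by telescoping
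$$\sum_r\Delta(r)\leqslant1. \tag{7}$$

**Lemma 4.3.** *There is an integer $c_0$, depending only on $W$, with the following property. If a closed block with task $k$ begins at $x$, and $\sum_yQ(x,y)\leqslant2^kP_X(x)$, then*
$$\sum_y\Delta(x,y)\geqslant2^{-c_0k}P_X(x).$$

*Proof.* Let $B_Y,B_X$ be the Bayes factors for the actual law of the block. For $r=(x,y)$ and a next cut $r'$, both of positive probability, put
$$f=\frac{Q_Y(r')}{Q_Y(r)B_Y},\qquad g=\frac{Q_X(r')}{Q_X(r)B_X}.$$
Take expectations over $r'$ given $r$, whose law is $B_YB_X$. Each of $\mathbf Ef$, $\mathbf Eg$ and $\mathbf Efg$ is at most $1$, since each sums a product of two mechanisms for $Y\to X$. Also $\Delta(r)=\Phi(r)(1-\mathbf E\sqrt{fg})$. Hence
$$4\Delta(r)\geqslant\Phi(r)\,\mathbf E\Big[(\sqrt f-\sqrt g)^2+(\sqrt{fg}-1)^2\Big]. \tag{8}$$
The bracket vanishes only at $f=g=1$, and tends to infinity with $\max(f,g)$. So outside the square $[\frac12,2]^2$ it is at least an absolute constant $c_1>0$.

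Let $s,t$ be as found by the search. Call $y'$ *good* if it is confirmed at stage $t$, satisfies (6), and has $Q(r)\leqslant2^{4k}P(r)$. By the hypothesis and Markov's inequality, the last condition fails with probability at most $2^{-3k}$. So the good outputs have probability at least $2^{-k-2}$.

Suppose that a good output has $f,g\in[\frac12,2]$. Then $Q(r')\leqslant2^{4k+2}P(r')$. Therefore, at both $r$ and $r'$,
$$1\geqslant\frac{Q_{Y,t}}{Q_Y}\geqslant\frac{Q_t}{Q}\geqslant2^{-5k-2}.$$
The left side of (6) is then at most $5k+3<6k$, a contradiction.

So the bracket in (8) is at least $c_1$ for all good outputs. For these outputs also $\Phi(r)\geqslant2^{-k/2}P(r)$. Summing (8) over $y$ gives
$$4\sum_y\Delta(x,y)\geqslant c_1\,2^{-k/2}\,2^{-k-2}\,(1-\delta_k)2^{-\ell}P_X(x).$$
Since $\ell=O(k)$, the lemma follows. $\square$

*Proof of the lower bound in Theorem 4.1.* By (7), the expected number of closed blocks with task $k$ that satisfy the hypothesis of Lemma 4.3 is at most $2^{c_0k}$. The function $\sum_yQ(x,y)$ is a semimeasure in $x$, so its ratio to $P_X(x)$ is almost surely bounded. For large $k$ that hypothesis therefore holds along the whole run. By Markov's inequality and Borel–Cantelli, almost surely there are fewer than $k^22^{c_0k}$ closed blocks with task $k$, for all large $k$.

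Lemma 3.4(ii) now gives $N_k$ with $K(N_k)\leqslant c_0k+O(\log k)$ such that almost surely, for all large $k$, an open block with task $k$ ends by time $N_k$.

Condition on the infinite input sequence, which determines these blocks. The input in such a block has the form $sa^m$. Since the block is open, the output is ever confirmed with probability at most $2^{-k}$. It violates (5) with probability at most $2^{-12k}$. So almost surely, for all large $k$, the output satisfies (5) and is never confirmed. This means that $Q/P\leqslant2^{-k}$ at the beginning or at the end of the block. Lemma 3.5 gives the claim for every $c<1/c_0$. $\square$

**Question 4.4.** *What is the best constant $c$ in Theorem 4.1 for a given channel? Is it smaller than $2$ for a binary symmetric channel?*

# 5 Information transfer and other approaches to causal direction

## 5.1 Individual sequences and generated data

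In [3, Section 2.5] it is asked whether mutual information is the sum of a flow from the past and present of $x$ to $y$, and a flow from the past of $y$ to $x$. The defect of this decomposition is
$$\log\frac{M(x,y)}{M(x)M(y)}-\log\frac{m_{Y|\{X\}}(x,y)}{M(y)}-\log\frac{m_{X|\emptyset}(x,y)}{M(x)}=E_{X\to Y}(x,y).$$
On individual sequences it can be linear in $n$ [3, 4]. The related paradox of Muchnik [11] and its extensions [2] also concern individual sequences. By Theorem 2.1, the sequences with a linear defect have probability zero under every probabilistic machine. By Theorems 2.1 and 3.1, the defect on generated data is at most $2\beta(n)+O(\log\beta(n))$, and this is sharp.

Two steps of the proofs come from this literature. Waiting until an on-line semimeasure has committed its weight, and then moving to a sibling, is the move used in [4], and goes back to [11]. In Section 3 one small reserve of probability threatens this move at all addresses at once, which makes it work on typical runs. The upper bound factorizes a computable approximation and pays for its description, as is done for space-bounded complexity in [5]. That long computations have small probability is already noted in [3].

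For two series, $M_{X\to Y}$ is the "dualistic mixture" of an agent and an environment in [17]. Corollary 3.2 shows that $\bar M$ is not absolutely continuous with respect to the measure that this mixture induces on infinite sequences.

## 5.2 Restricted mechanisms and description lengths

Markov equivalence is usually broken by restricting the mechanisms, for example to linear functions with non-Gaussian noise [14], or by choosing particular priors [7]. Here the rejected hypothesis contains all partial computable mechanisms with unlimited memory.

Janzing and Schölkopf [9] compare the description lengths of the factorizations of a distribution. For a fixed positive computable distribution on a finite alphabet, these lengths differ by a constant, whereas the evidence above is unbounded.

Ackerman, Freer and Roy [1] show that conditioning on a continuous variable can be non-computable. Here all observations are discrete, and by Proposition 2.3(i) the obstacle comes entirely from the possibility of stalling.

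# 6 Conclusion

Ideal influence tests have power against hypotheses that classical statistics cannot reject. Every causal graph has a model that reveals the graph, and there is a model that reveals a hidden common cause. These models need no Halting oracle. They need only an arbitrarily small probability of waiting forever.

The same analysis fixes the limits of the method. Each mechanism obtained by Bayes' rule costs at most $\beta(n)$ bits to first order, and can be forced to cost that much. Evidence of $e$ bits against a graph with $d$ inverted vertices therefore takes about $BB(e/d)$ observations at best. Instantaneous causes can be identified in the limit, but against a Markov equivalent graph no model makes the evidence grow at a computable rate.

## Appendix: universal mechanisms

The standard construction [6] is recalled for the present notation. Let $q_t$ be a computable non-decreasing sequence of non-negative rational functions with finite support. Let $Q_t$ be the least function above $q_t$ that satisfies the two conditions of Definition 1.1, ignoring the bound $1$. It is computed from long histories to short ones by taking sums and maxima.

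If $q_t$ increases to a mechanism $Q$, then $q_t\leqslant Q_t\leqslant Q$. So the $Q_t$ are rational mechanisms increasing to $Q$. Freezing each sequence as soon as $Q_t(\lambda)$ would exceed $1$ yields an effective list $Q^1,Q^2,\dots$ of all enumerable mechanisms for $v$ given $J$.

A mixture of mechanisms with total weight at most one is a mechanism. Hence $m_{v|J}=\sum_i2^{-i}Q^i$ is universal. For any uniformly enumerable family, it dominates the mixture with weights $2^{-K(i)}$, which gives (1).
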